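# FINDING A PLANTED PURE INTERACTION AMONG USEFUL FEATURES REDUCES TO FINDING IT IN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Informative columns can make a learner lose an interaction that it captures once those columns are permuted. We show how to undo this *crowding out* from outside the learner. Suppose a pure interaction of $k$ independent columns, drawn from a known generator, is added to the target of an arbitrary table, giving $p$ columns in all. With $\tilde O(p^2/\epsilon^2)$ calls to any learner on fresh rows, we produce a list of fits. One of them scores within $\epsilon$, in expectation, of that learner on the permuted table with $k$ extra noise columns and one extra noise term. The number of calls does not depend on $k$, and the competing columns may be arbitrarily dependent. For bounded targets the generator can be dispensed with: any algorithm for noisy sparse parity on uniform bits lists the support of every sufficiently strong planted pure interaction. Finally, we consider squared loss on finite-precision tables with bounded labels. There every learner can be converted, with polynomially more rows but exponential time, into one whose risk is never lowered by permuting columns. No consistent rule has the corresponding immunity to added noise columns.

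## 1 INTRODUCTION

Anonymous (2026) plant a parity in real regression tables and compare two arms. The original columns are aligned with the target in one arm and permuted in the other. Three tabular foundation models, random forests and xRFM capture less of the parity in the aligned arm. The authors call this *crowding out* and distinguish it from *dilution* by uninformative columns. Their repair searches a fixed dictionary of products, and it misses rules outside that dictionary.

This leaves a basic question. Is an interaction harder to find when the other columns are useful, or can success in the permuted arm always be transferred to the aligned arm? One cannot simply permute the competitors, because telling them apart from the interacting columns is the original problem. Trying every support takes $\binom pk$ fits.

We show that for planted pure interactions the transfer takes a nearly quadratic number of fits, at any order. Nothing is assumed about why the learner crowds. We plant a second interaction, whose location we know, and use it to learn which columns can safely stay aligned. By purity, the hidden interaction cannot affect this experiment until all its columns are aligned at once. When that first happens, it can take the place of the one we planted.

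Our contributions are the following:

- **A reduction for arbitrary learners.** For pure interactions from a known generator, the aligned arm reduces to a slightly noisier permuted arm, with a list as output. For constant accuracy, the underlying search is optimal up to logarithms among searches that see only probe outcomes (Section 3).
- **Parity as a complete probe.** A noisy parity algorithm for uniform bits lists the support of any sufficiently strong planted pure interaction in a bounded target. The rule and the column laws may be unknown (Section 4).
- **Exact monotonicity of squared risk.** On finite-precision tables with bounded labels, and with no planted structure, any learner can be converted into one that never does better on permuted columns. A black-box conversion of this generality must have exponential cost (Section 5).

## 2 RELATED WORK

**Structured noise and random noise.** The closest reduction is due to Feldman et al. (2009), who reduce parity learning with adversarial label noise to parity learning with random noise. They filter the Fourier spectrum, which requires *every* column to be a uniform independent bit. We allow any joint law for the competing columns and any pure rule. They allow nonadditive label corruption and we do not, so neither result contains the other. Hopkins et al. (2022) give a general reduction from agnostic to realizable learning, with exponentially many calls.

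**Probes and randomized search.** The planted probe and the matched arms come from Anonymous (2026), who use them for diagnosis. Stoppiglia et al. (2003) use artificial features as negative controls. Our search is a policy gradient method (Williams, 1992) with an added drift. Livnat et al. (2014) analyze related selection dynamics with biased Fourier expansions. Section 4 measures strength by the integrated regression function (Stute, 1997).

**Monotone learning.** Additional features are long known to raise error (Hughes, 1968; Trunk, 1979). For additional *rows*, Pestov (2022) gives a consistent monotone rule and Bousquet et al. (2022) a general conversion. Section 5 is a counterpart for the alignment of *columns*. It shares with Bousquet et al. the idea of paying for rare selection errors with a small strict gain. Gergatsouli et al. (2020) monotonize black-box functions rather than statistical risks. We also use squared dependence measures, as in unbiased tests (Lehmann, 1951), and iterated bootstrap bias correction (see Jiao & Han, 2020).

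## 3 REDUCING THE ALIGNED ARM TO THE PERMUTED ARM

### 3.1 Problem setting

A *table* is a law $P$ of $(x,y)$ with $p$ columns, observed through independent rows. For $R\subseteq[p]$, the table $P^R$ keeps the joint law of $(x_R,y)$ and replaces each other column by an independent draw from its marginal. This is the population version of permuting those columns separately. One row of $P^R$ can be assembled from $p+1$ rows of $P$.

A *planted table* has
$$y=g(z)+c,\qquad z\sim\mu=\mu_1\otimes\dots\otimes\mu_k .$$
The columns $z$ occupy an unknown set of positions $S$, and $w$ denotes the other columns. The pair $(w,c)$ has an arbitrary fixed law and is independent of $z$.

The rule $g$ is *pure* if $g(z)$ is independent of $z_U$ for every proper subset $U$ of its inputs. Examples are products of balanced sign functions, monotone or not, and sums of uniform residues. A *generator* $\pi$ is a distribution over pure rules for which $g(z)$ has a common law $\nu$. A single rule is a special case.

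**Learners and scores.** A learner $A$ is any randomized algorithm that takes $n$ labeled rows with $p+k$ columns. A *score* is a number in $[0,1]$ computed from its output, the rule, the positions of the rule's columns, and one test row. Exact support recovery is a score. So is $(1+f(x)g(z)/B^2)/2$, for a predictor $f$ with $|f|,|g|\le B$. For centered $g$, the mean of this score is an affine function of the capture $\mathbb E[fg]/\mathbb E[g^2]$.

**The reference experiment.** For a set $R$ of competing columns, let $w^R$ be $w$ with the columns outside $R$ resampled. Experiment $\mathcal E(R)$ draws $g\sim\pi$ and generates rows with
$$\text{columns }(z,\tilde z,w^R),\qquad\text{label }g(z)+e+c,$$
where $\tilde z\sim\mu$ and $e\sim\nu$ are independent noise. It shuffles the column order uniformly and runs $A$. Write $s(R)$ for the expected score.

Thus $s(\varnothing)$ measures $A$ in the permuted arm, with $k$ extra noise columns and one extra noise term.

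### 3.2 A known interaction stands in for the hidden one

Given a mask $R\subseteq[p]$, we make two kinds of call. Both start from fresh rows of $P^R$ and shuffle the columns before running $A$.

- $\mathrm{PROBE}(R)$ draws $g'\sim\pi$, appends columns $z'\sim\mu$, and adds $g'(z')$ to the labels. It scores $A$ against $g'$ and returns a bit whose mean is that score.
- $\mathrm{FIT}(R)$ appends noise columns $\tilde z\sim\mu$, adds noise $e\sim\nu$ to the labels, and returns the output of $A$. A returned predictor is applied to a real query by transforming the query in the same way.

**Theorem 1** (Reduction). *Suppose we can sample $\pi$ and $\mu$ and evaluate rules and scores. For $0<\epsilon\le1/2$, there is a procedure that calls $\mathrm{PROBE}$ and $\mathrm{FIT}$ on $O(p^2\epsilon^{-2}\log^3(p/\epsilon))$ masks and has the following property. For every learner $A$, every $S$ and every law of $(w,c)$, with hidden rule $g\sim\pi$, the first fit whose mask contains $S$ has expected score at least $s(\varnothing)-\epsilon$ on the hidden interaction. The score counts as zero if there is no such fit.*

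**Algorithm.** Set
$$L=\log(8p/\epsilon),\qquad T=\lceil 2500\,p^2L^3/\epsilon^2\rceil,\qquad \eta=\sqrt{L/T},\qquad \alpha=10L/T .$$
Start from $q_j=e^{-L}$ for all $j$. In rounds $t=0,\dots,T$:

1. Draw independent $\xi_j\sim\mathrm{Bernoulli}(q_j)$ and set $R_t=\{j:\xi_j=1\}$.
2. Record $\mathrm{FIT}(R_t)$ and obtain the bit $o=\mathrm{PROBE}(R_t)$.
3. Toss one fair coin. With $v_j=q_j(1-q_j)$, update every coordinate by
$$q_j\leftarrow q_j+\eta\,o\,v_j(\xi_j-q_j)\quad\text{(heads)},\qquad q_j\leftarrow q_j+\alpha v_j\quad\text{(tails)} .$$

The second update pushes every column toward alignment. The first pushes back on columns that hurt the probe. Columns in $S$ meet no systematic resistance until they first appear together.

**Proposition 1** (Search). *Let $S\subseteq[p]$, and let $F:2^{[p]}\to[0,1]$ satisfy $F(R)=F(R\setminus S)$. Suppose each query $R\not\supseteq S$ returns an independent bit with mean $F(R)$. Other queries may return anything. If $\tau$ is the first round with $S\subseteq R_\tau$, then*
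$$\mathbb E\big[F(R_\tau)\mathbf 1\{\tau\le T\}\big]\ge F(\varnothing)-\epsilon .$$

The function $F$ need not be monotone, submodular or smooth.

**Proposition 2** (Optimality of the search). *Any procedure that sees only the returned bits and meets the guarantee of Proposition 1 for all $F$ and $S$, with $\epsilon=1/64$, makes $\Omega(p^2/\log p)$ queries.*

**From a list to a predictor.** Suppose the rule is fixed, bounded and centered, $c$ is square integrable, and $A$ returns an ordered support. Regress the residual of any square-integrable base predictor on $g(x_J)$, over all listed supports $J$. If the true support is listed, the population least squares residual is orthogonal to $g(z)$. The corrected predictor then has capture exactly one, and its risk is no larger than the base risk.

## 4 PARITY IS A COMPLETE PROBE

Theorem 1 needs a generator for the hidden rule. A learner that can find parities does not.

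We now require only that the columns be real, that $|y|\le1$, and that
$$\mathbb E[y\mid x]=g(z)+c(w).\tag{1}$$
The $k$ columns of $z$ are independent of each other and of $w$, with unknown marginals. We weaken purity to *mean purity*: $\mathbb E[g(z)\mid z_U]=0$ for every proper subset $U$. Define
$$H(\theta)=\mathbb E\big[g(z)\mathbf 1\{z_j\le\theta_j\text{ for all }j\}\big],\qquad \sigma(g)^2=\mathbb E_\theta H(\theta)^2,$$
where $\theta$ is an independent copy of $z$. The strength $\sigma(g)$ is positive for every nonzero $g$ (Appendix B). In particular it is positive for the all-even rule that defeats the dictionary of Anonymous (2026).

Write $\chi_J(b)=\prod_{j\in J}b_j$.

**Theorem 2** (Completeness of parity). *Let $p\ge2$ and $0<\rho\le1/8$. Suppose that for every $k$-set $J$, algorithm $A$ returns $J$ with probability at least $2/3$ from $n$ examples with $b$ uniform on $\{\pm1\}^{p+k}$, $t\in\{\pm1\}$ and $\mathbb E[t\mid b]=\rho\chi_J(b)$. There is a procedure that makes $O(n\rho^{-2}p^2\log^3p)$ calls to $A$ and uses $\mathrm{poly}(n,p,1/\rho)$ further time and rows. On every table satisfying (1) with mean-pure $g$ and $\sigma(g)\ge8\rho$, its list of outputs contains $S$ with probability at least $0.99$.*

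Conversely, a noisy parity with bias $\rho'$ satisfies (1) with $\sigma=8^{-k/2}\rho'$. Listing the support is therefore equivalent in the two problems, up to polynomial overhead and a factor $2^{O(k)}$ in the signal.

## 5 RISK THAT NEVER FAVORS PERMUTED COLUMNS

Anonymous (2026) also find tables on which an aligned summary column gives higher RMSE than a permuted one. Such a column depends on the others, and nothing is planted. We ask whether any accurate learner can avoid this on *every* table.

Let $r_A(P)$ be the expected squared error of $A$ when its training rows and test row come from $P$.

**Theorem 3** (Exact monotonicity). *Let each column and the label range over a fixed set of at most $\ell$ values, with labels in $[-1,1]$. Let $A$ be any randomized learner that uses $n$ rows and predicts in $[-1,1]$, and let $0<\epsilon\le1$. There is a randomized learner $B$, with real predictions and $\mathrm{poly}(n,p,\log\ell,1/\epsilon)$ rows, such that every table $P$ on these sets satisfies*
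$$r_B(P)\le r_B(P^R)\ \text{ for all }R\subseteq[p],\qquad r_B(P)\le\min_R r_A(P^R)+\epsilon .$$

The first inequality has no error term. This is delicate because a column can be informative by an arbitrarily small amount. We design a polynomial in $P$ that satisfies the inequality exactly. We then add a small, data-dependent noise to the predictions so that their risk equals that polynomial.

**Corollary 1.** *For each $p$ there are learners $B_1,B_2,\dots$, with $B_N$ using $N$ rows, such that on every table on $\mathbb R^p\times[-1,1]$ the risk $r_{B_N}(P)$ tends to the Bayes risk, and $r_{B_N}(P)\le r_{B_N}(P^R)$ for all $N$ and $R$.*

**Proposition 3** (Limits).

*(i) Dilution. Suppose inserting an independent column, at any position and any width, never raises the risk of a rule. Then the rule has risk at least $1$, at every sample size, on the table $y=x_1$ with $x_1$ a fair sign.*

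*(ii) Cost. Let $p=2m+1$ and $n=\lceil\log_2 8m\rceil$. Suppose a conversion evaluates $A$ at most $Q$ times as a black box and uses $N$ rows. Suppose that for every deterministic $n$-row learner $A$, every binary table $P$ and every $R$, it achieves $r_B(P)\le r_A(P)+1/8$ and $r_B(P)\le r_B(P^R)+1/8$. Then $Q+N\ge2^{m-1}$.*

## 6 DISCUSSION

For squared risk, the matched comparison separates an avoidable failure from an unavoidable one. A consistent learner must suffer dilution, but it need never prefer a permuted column.

For planted pure interactions, the aligned arm also reduces efficiently to a permuted one. A model that crowds can reveal which columns disturb it through its behavior on a second planted interaction.

**Limitations.** Theorems 1 and 2 need independent interaction columns, an additive competitor and exact purity, so they exclude interactions with lower-order clues. They use fresh rows for each call and return lists. The benchmark in Theorem 1 carries one extra noise term. Proposition 2 does not restrict procedures that inspect the rows themselves. Theorem 3 concerns risk rather than capture, takes exponential time, and deliberately adds prediction noise of variance at most $3\epsilon/2$. We make no claim about practical performance.

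## REPRODUCIBILITY STATEMENT

The paper has no experiments. The proofs use the standard Hoeffding, Azuma, Pinsker and Assouad inequalities. They also use Markov's polynomial inequality: a polynomial of degree $D$ bounded by $1$ on an interval of length $l$ has derivative at most $2D^2/l$ in absolute value there.

## AI USE DISCLOSURE

An AI system derived the results and wrote the text. The proofs have not been machine checked.

**Appendix outline.** Appendix A proves the results of Section 3, and Appendix B proves Theorem 2. Appendix C constructs the monotone learner. Appendix D proves Proposition 3.

## A THE SEARCH AND THE REDUCTION

### A.1 Proof of Proposition 1

We may assume that every query returns a bit with mean $F(R)$, since this does not change the process up to and including $R_\tau$. The parameters satisfy $\alpha\le\eta\le1/2$ and $p\alpha^2\le1$. In particular, each $q_j$ stays in $(0,1)$.

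Let $G(q)$ be the multilinear extension of $F$. Write $\partial_U G$ for its mixed derivative in the coordinates $U$, and put $v_U=\prod_{j\in U}v_j$. Expanding $G(\xi)$ around $q$ gives
$$\mathbb E\Big[F(R)\prod_{j\in U}(\xi_j-q_j)\Big]=v_U\,\partial_UG(q),\qquad \sum_U v_U(\partial_UG)^2=\mathbb E F(R)^2\le1 .$$

**The score hardly decreases.** Since $o\in\{0,1\}$, the heads update changes $G$ by
$$o\sum_{U\ne\varnothing}\eta^{|U|}v_U\,\partial_UG\prod_{j\in U}(\xi_j-q_j).$$
Its expectation is a sum of squares:
$$\sum_{U\ne\varnothing}\eta^{|U|}(v_U\partial_UG)^2\ \ge\ \eta\sum_j(v_j\partial_jG)^2 .$$

The tails update changes $G$ by $\alpha\sum_jv_j\partial_jG$ plus terms with $|U|\ge2$. By Cauchy–Schwarz, those terms total at most
$$\Big(\sum_{|U|\ge2}\alpha^{2|U|}v_U\Big)^{1/2}\le\Big(\sum_{i\ge2}\frac{(p\alpha^2/4)^i}{i!}\Big)^{1/2}\le\frac{p\alpha^2}4$$
in absolute value. Also $\eta u^2+\alpha u\ge-\alpha^2/(4\eta)$ for every real $u$. The expected change of $G$ in one round is therefore at least $-p\alpha^2/(4\eta)$. Over $T$ rounds the loss is at most
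$$\frac{Tp\alpha^2}{4\eta}=\frac{25\,pL^{3/2}}{\sqrt T}\le\frac\epsilon2 .\tag{2}$$

**The support is eventually included.** Each update has the form $q_j\leftarrow q_j+hv_j$ with $|h|\le\eta$. It changes $\log\frac{q_j}{1-q_j}$ by
$$\log(1+h(1-q_j))-\log(1-hq_j)\ge h-h^2 .$$

For $j\in S$, the bit $o$ is independent of $\xi_j$ given the past, so $h$ has conditional mean $\alpha/2$. The $T$ conditional means sum to $5L$, and $\sum h^2\le T\eta^2=L$. By Azuma's inequality, $\sum h\ge3L$ except with probability $e^{-2L}$.

The initial log odds are at least $-L$. On this event the final log odds are thus at least $L$, so $1-q_j\le e^{-L}$. A union bound gives
$$\Pr(S\not\subseteq R_T)\le2pe^{-L}=\epsilon/4 .\tag{3}$$

**Stopping.** Let $\mathcal F_t$ contain the history before round $t$ together with $R_t\cap S$. Then $\tau'=\min(\tau,T)$ is a stopping time.

The function $G$ depends only on coordinates outside $S$, and their update is independent of $R_t\cap S$ given the history. The bound for one round therefore holds conditionally on $\mathcal F_t$. Moreover $\mathbb E[F(R_t)\mid\mathcal F_t]=G(q^{(t)})$.

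Initially $G(q^{(0)})\ge F(\varnothing)-pe^{-L}=F(\varnothing)-\epsilon/8$. Optional stopping and (2) give $\mathbb EF(R_{\tau'})\ge F(\varnothing)-5\epsilon/8$. Subtracting (3) finishes the proof. □

### A.2 Proof of Theorem 1

Suppose first that $S\not\subseteq R$. In a row of $P^R$, the columns at $S$ consist of a proper subset of $z$ and fresh draws for the rest. By purity and the product form of $\mu$, they have law $\mu$ and are independent of $g(z)\sim\nu$. Both are jointly independent of $(w,c)$.

In $\mathrm{PROBE}(R)$ these columns therefore play the role of $\tilde z$, and $g(z)$ plays the role of $e$. After shuffling, the call is exactly $\mathcal E(R\setminus S)$, whatever the hidden rule is.

Proposition 1 now applies with $F(R)=s(R\setminus S)$. The law of the search up to $R_\tau$ does not depend on $g$. Given $R_\tau$, the hidden rule thus still has law $\pi$.

Since $S\subseteq R_\tau$, the call $\mathrm{FIT}(R_\tau)$ is exactly $\mathcal E(R_\tau\setminus S)$, now with the hidden interaction as the scored one. Its conditional expected score is $F(R_\tau)$. □

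### A.3 Proof of Proposition 2

For $S\subseteq[p]$, let every query return a bit with mean
$$F_S(R)=\frac12-\frac{|R\setminus S|}{4p}.$$
Suppose the procedure makes $T$ queries. Its guarantee implies $\mathbb E\min_t|R_t\triangle S|\le4\epsilon p=p/16$.

The values $F_S(R)$ and $F_S([p]\setminus R)$ determine $|R\triangle S|$. With $O(T\log 2T)$ further queries we can estimate all $T$ distances within $p/32$, except with probability $1/16$. Choosing the smallest estimate recovers $S$ with expected Hamming error at most $3p/16$.

Let $Q$ be the total number of queries. All means lie in $[1/4,1/2]$, and changing one element of $S$ moves each by at most $1/(4p)$. The transcripts for neighboring sets thus have Kullback–Leibler divergence at most $Q/(3p^2)$.

By the Assouad and Pinsker inequalities, the expected error for some $S$ is at least $\frac p2\big(1-\sqrt{Q/(6p^2)}\big)$. Hence $Q\ge2p^2$, and $T=\Omega(p^2/\log p)$. □

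## B PROOF OF THEOREM 2

**Nonzero rules have positive strength.** For one column with law $\mu_j$ and $f\in L^2(\mu_j)$, let $H_f(t)=\int_{(-\infty,t]}f\,d\mu_j$. By symmetry of the double integral,
$$2\int_{(-\infty,t]}fH_f\,d\mu_j=H_f(t)^2+\sum_{u\le t}f(u)^2\mu_j(\{u\})^2 .$$
If $H_f=0$ almost everywhere, then $H_f(t)=0$ for every $t$, and so $f=0$. A tensor product of injective bounded operators on Hilbert spaces is injective. Hence $\sigma(g)=0$ forces $g=0$.

**Turning the rule into a parity.** Draw each threshold $\theta_j$ from column $j$ of a separate row, and abbreviate $H=H(\theta_S)$. We have $|H|\le\mathbb E|g|\le\sqrt{\operatorname{Var}y}\le1$. Consequently
$$\Pr(|H|\ge4\rho)\ge\Pr(|H|\ge\sigma/2)\ge3\sigma^2/4\ge48\rho^2 .$$

Fix $\theta$. From three fresh rows $(x,y),(x',y'),(x'',y'')$, form $u=(y-y'')/2$ and conditionally independent signs $b_j$ with means
$$\mathbf 1\{x_j\le\theta_j\}-\mathbf 1\{x'_j\le\theta_j\}.$$
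Every $b_j$ is fair. The vector $b_S$ is uniform and independent of the other signs. For $U\subseteq S$,
$$\mathbb E[g(z)\chi_U(b)]=\mathbb E\Big[g(z)\prod_{j\in U}\big(\mathbf 1\{x_j\le\theta_j\}-\Pr(x_j\le\theta_j)\big)\Big].$$
By mean purity, this is $0$ for $U\ne S$ and $H$ for $U=S$.

Replace the signs outside a mask $R$ by fresh fair signs, giving $b^R$. Then
$$\mathbb E[u\mid b^R]=\tfrac H2\,\chi_S(b^R)\,\mathbf 1\{S\subseteq R\}+\bar c_{R\setminus S}(b^R),$$
where $\bar c_{R\setminus S}=\frac12(\mathbb E[c(w)\mid b_{R\setminus S}]-\mathbb Ec)$. In particular $\bar c_\varnothing=0$.

**Probing and fitting.** Fix $\lambda\in[-1/2,1/2]$. Both kinds of call append $k$ fair signs $b'$, shuffle the columns, and give $A$ labels in $\{\pm1\}$. A probe draws its labels with mean $\lambda u+\rho\prod_jb'_j$ and reports whether $A$ returns the appended columns. A fit draws its labels with mean $\lambda u$.

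For $R\not\supseteq S$, the law of a probe depends only on $R\setminus S$. Call its success probability $F(R\setminus S)$, and set $F(R)=F(R\setminus S)$ for all $R$. The empty mask gives a noisy parity on uniform bits, so $F(\varnothing)\ge2/3$.

For $R\supseteq S$, a fit has the same law as the probe at $R\setminus S$, except that its parity has coefficient $\lambda H/2$ in place of $\rho$. If $|H|\ge4\rho$, some $\lambda$ in the grid $\{i/(2n):|i|\le n\}$ has $|\lambda H/2-\rho|\le1/(4n)$. For this $\lambda$, the two samples of $n$ rows are within total variation distance $1/8$.

Run the search with $\epsilon=1/8$ for every grid value. When $|H|\ge4\rho$, Proposition 1 shows that some fit returns $S$ with probability at least $2/3-1/8-1/8>1/3$. Each draw of $\theta$ thus succeeds with probability at least $16\rho^2$. With $\lceil\rho^{-2}\rceil$ independent draws, the failure probability is at most $e^{-16}$. □

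## C THE MONOTONE LEARNER

Let $\Delta$ be the simplex of tables on the $K\le\ell^{p+1}$ possible rows. For functions on $\Delta$, $\|\cdot\|$ denotes the supremum norm. Put
$$\Pi_jP=P^{[p]\setminus\{j\}},\qquad d_j(P)=\|P-\Pi_jP\|_1 .$$
The map $P\mapsto P^R$ is a polynomial of degree at most $p+1$, and $\Pi_j$ has degree at most two. The map $\Pi_j$ is $2$-Lipschitz in $\ell_1$, so $d_j$ is $3$-Lipschitz. On tables with given column marginals, the $\Pi_j$ act as commuting idempotent Markov kernels.

### C.1 Polynomials on the simplex

**Lemma 1.** *Let $f$ be a polynomial of degree at most $D$ on $\Delta$.*

*(i) If the entries of $v$ sum to zero, then $\|\partial_v^2f\|\le4D^4\|v\|_1^2\|f\|$.*

*(ii) There is an unbiased estimator of $f(P)$ from $16D^4$ rows that is bounded in absolute value by $2\|f\|$.*

*Proof.* (i) Fix $Q\in\Delta$ and write $v=\frac12\|v\|_1\big((Q'-Q)-(Q''-Q)\big)$ with $Q',Q''\in\Delta$. Markov's inequality on the segments from $Q$ to $Q'$ and $Q''$ gives $\|\partial_vf\|\le2D^2\|v\|_1\|f\|$. Apply this twice.

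(ii) Let $\hat P$ be the empirical law of $m$ rows, and define $\mathcal Bf(P)=\mathbb Ef(\hat P)$. This operator preserves polynomials of degree at most $D$.

Pass from $P$ to $\hat P$ in $m$ steps, each replacing $P/m$ by mass $1/m$ at one sampled row. Each step stays in $\Delta$, has conditional mean zero, and has $\ell_1$ norm at most $2/m$. Taylor's formula and (i) give $\|\mathcal Bf-f\|\le8D^4\|f\|/m$.

For $m=16D^4$, the operator $\mathcal B$ therefore has an inverse of norm at most $2$ on this space. The estimator is $(\mathcal B^{-1}f)(\hat P)$. □

### C.2 Proof of Theorem 3

Put $\beta=\epsilon/(16p)$, $a=\beta/(4(n+1))$ and $r^*(P)=\min_Rr_A(P^R)$.

**Step 1: approximate monotonicity.** Take $M$ batches, each with $n+1$ groups of $p+1$ rows. A group gives a row of $P^R$ by taking $(x_R,y)$ from its row $0$ and each column $j\notin R$ from its row $j$. Each batch thus gives one test loss of $A$ for every $R$. Let $\hat r(R)$ be the average over batches.

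Let $\hat R$ minimize $\hat r(R)+\beta|R|$, and define
$$\Phi_0(P)=\mathbb E\min_R\big(\hat r(R)+\beta|R|\big),\qquad\Psi(P)=\mathbb E\,r_A(P^{\hat R}).$$
Here $\Psi$ is the risk of a learner $B_0$. It runs $A$ on fresh rows of $P^{\hat R}$ and resamples the query's columns outside $\hat R$. Both functions are polynomials of degree at most $D_0=(M+1)(n+1)(p+1)$.

Set $\gamma_0=5\cdot2^{p+1}e^{-M\beta^2/128}$. By Hoeffding's inequality, all $\hat r(R)$ are within $\beta/4$ of their means, except with probability $\gamma_0/5$. The penalized values lie in $[0,5]$, so
$$\|\Phi_0-r^*\|\le\beta p+\beta/4+\gamma_0,\qquad\|\Psi-r^*\|\le\beta p+\beta/2+\gamma_0 .\tag{4}$$

The joint law of $(\hat r(R))_{R\not\ni j}$ is the same under $P$ and $\Pi_jP$. Suppose $d_j(P)\le a$. Then $\|P^R-P^{R\setminus\{j\}}\|_1\le a$, so the two risks of $A$ differ by at most $2(n+1)a=\beta/2$. On the Hoeffding event, the minimum is then attained by a set omitting $j$.

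This applies in particular to the table $\Pi_jP$. Comparing each expectation with the expected minimum over sets omitting $j$ gives
$$\Phi_0(P)-\Phi_0(\Pi_jP)\le\gamma_0\ \text{ for all }P,\qquad|\Phi_0(P)-\Phi_0(\Pi_jP)|\le\gamma_0\ \text{ if }d_j(P)\le a .\tag{5}$$

**Step 2: removing first-order violations.** For $s\in[0,1]$, let
$$\Gamma_{j,s}P=\Pi_jP+s(P-\Pi_jP),\qquad\Lambda_jf(P)=\tfrac{d}{ds}f(\Gamma_{j,s}P)\big|_{s=0}.$$
The maps $\Gamma_{j,s}$ preserve column marginals and commute, and $\Gamma_{j,s}\Gamma_{j,t}=\Gamma_{j,st}$. Hence the $\Lambda_j$ commute and $\Lambda_j^2=\Lambda_j$. Define
$$\Phi_1=\prod_j(I-\Lambda_j)\,\Phi_0,\qquad\text{so that }\Lambda_j\Phi_1=0\text{ for every }j .$$

Consider $\varphi(s)=\Phi_0(\Gamma_{1,s_1}\cdots\Gamma_{p,s_p}P)$. It has degree at most $D_0$ in each $s_j$ and at most $(p+1)D_0$ in $P$. The term $\prod_{j\in U}\Lambda_j\Phi_0(P)$ is its mixed derivative in $U$, taken at $s_j=0$ on $U$ and $s_j=1$ elsewhere.

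Fix $j\in U$. For $s_j\le a/2$ the argument of $\Phi_0$ has $d_j\le a$. By (5), $\varphi$ is then within $\gamma_0$ of its value at $s_j=0$. Markov's inequality bounds the first derivative by $4D_0^2\gamma_0/a$, and each further derivative costs a factor $2D_0^2$. Summing over $U$,
$$\|\Phi_1-\Phi_0\|\le\gamma_1:=(2\gamma_0/a)(1+2D_0^2)^p .$$

**Step 3: bounding second-order violations.** The polynomial $V_j=\Phi_1-\Phi_1\circ\Pi_j$ has degree at most $D=2(p+1)D_0$. By (5), $V_j\le3\gamma_1$ everywhere, and $|V_j|\le3\gamma_1$ where $d_j\le a$. We claim that
$$V_j(P)\le\gamma_2\,d_j(P)^2\ \text{ for all }P,\qquad\gamma_2:=864\,\gamma_1D^4/a^2 .\tag{6}$$

This is immediate if $d_j(P)\ge a/2$. Otherwise take $Q=\Gamma_{j,s}P$ and $h=a/12$. Every table $(1-h)Q+hQ'$ with $Q'\in\Delta$ has $d_j\le a/2+6h=a$. Apply Lemma 1(i) to $Q'\mapsto V_j((1-h)Q+hQ')$ at $Q'=Q$, with $v=P-\Pi_jP$. This gives
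$$|\partial_v^2V_j(Q)|\le12\gamma_1D^4d_j(P)^2/h^2 .$$
The function $s\mapsto V_j(\Gamma_{j,s}P)$ vanishes at $0$. Its derivative there is $\Lambda_j\Phi_1(P)=0$. Taylor's formula proves (6).

**Step 4: rewarding dependence.** Define the Möbius components
$$P_U=\sum_{R\subseteq U}(-1)^{|U\setminus R|}P^R,\qquad W(P)=\sum_U\|P_U\|_2^2\le5^p .$$
The components sum to $P$. Replacing $P$ by $\Pi_jP$ deletes those with $j\in U$ and preserves the others. By Cauchy–Schwarz,
$$W(P)-W(\Pi_jP)=\sum_{U\ni j}\|P_U\|_2^2\ge\frac{d_j(P)^2}{2^pK}.$$

Set $\Phi=\Phi_1-2^pK\gamma_2W$, a polynomial of degree at most $D$. By (6), $\Phi(P)\le\Phi(\Pi_jP)$ for all $P$ and $j$. Iterating gives $\Phi(P)\le\Phi(P^R)$ for all $R$.

We have $\|\Phi-\Phi_0\|\le\gamma_1+10^pK\gamma_2$. The logarithm of this bound is at most $-M\beta^2/128+O(p\log(2np\ell M/\epsilon))$. Some $M=O(p^3\epsilon^{-2}\log(2np\ell/\epsilon))$ therefore makes the bound at most $\beta$. Then $\gamma_0\le\beta$ as well.

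**Step 5: attaining this risk.** By (4), $\|\Phi-\Psi\|\le6\beta p$. Lemma 1(ii) gives an unbiased estimator $Z$ of $\Phi(P)-\Psi(P)$, computed from $16D^4$ further rows, with $|Z|\le12\beta p$.

Let $B$ add $\pm\sqrt{12\beta p+Z}$ to the prediction of $B_0$, with an independent fair sign. Then
$$r_B(P)=\Psi(P)+12\beta p+\mathbb EZ=\Phi(P)+12\beta p .$$
Step 4 gives the first inequality of the theorem. By (4), $r_B\le r^*+16\beta p=r^*+\epsilon$. □

### C.3 Proof of Corollary 1

Round each label randomly to $\pm1$, preserving its mean. This adds $\mathbb E(1-y^2)$ to the risk, and that amount is the same in every arm.

Quantize each column into dyadic intervals of length $2^{-m}$ on $[-m,m)$, with two tail cells. Quantization commutes with resampling columns. Choose $n_m$ so that the cell-mean rule has excess risk at most $1/m$ on every quantized table. Apply Theorem 3 to that rule with $\epsilon=1/m$, and let $N_m$ be the number of rows required.

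Define $B_N$ using the largest $m\le N$ with $N_m\le N$. If there is no such $m$, predict zero. Monotonicity holds for every $N$. As $N\to\infty$ we have $m\to\infty$, and martingale convergence shows that the quantized Bayes risk tends to the Bayes risk. □

## D PROOF OF PROPOSITION 3

**Dilution.** Take $p$ independent fair signs and $y=x_J$, with $J$ uniform. Given $n$ rows, $J$ is uniform on the $C$ columns that match every label, where $C-1\sim\mathrm{Binomial}(p-1,2^{-n})$. The Bayes risk of this mixture is $1-\mathbb E[1/C]\ge1-2^n/p$.

Each of these tables arises from $y=x_1$ by inserting independent columns. The rule's risk on $y=x_1$ is therefore at least $1-2^n/p$, for every $p$.

**Cost.** Let columns $0,\dots,m$ all equal one fair sign. Let the other $m$ columns form an independent uniform address, and let $y$ be a uniformly random sign function $f$ of the address. Draw a key $J\subseteq[m]$ uniformly.

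The learner $A$ finds which of the columns $1,\dots,m$ agree with column $0$ on all its rows. It predicts $f$ at the query's address if this set is $J$, and zero otherwise.

Let $R$ omit exactly the columns in $[m]\setminus J$. Then $r_A(P^R)\le m2^{-n}\le1/8$. The two assumed guarantees give $r_B(P)\le3/8$.

Now run the conversion on $P$ with an oracle that always answers zero. This run is independent of $J$. It agrees with the true run unless one of its calls exhibits the key, which has probability at most $Q2^{-m}$. The test address appears in its sample with probability at most $N2^{-m}$.

Outside these two events, the test label is a fair sign independent of the prediction. Averaging over $f$ and $J$ gives
$$3/8\ge1-(Q+N)2^{-m},$$
so $Q+N\ge2^{m-1}$. □
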